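# Feasible sets that admit qualified descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a constraint qualification (CQ) fails, either the constraints were poorly chosen or no choice can do better. We decide between these alternatives, in terms of the feasible set alone, for descriptions by finitely many continuously differentiable constraints. A compact set has a description with an error bound at every point if and only if it is subsmooth and its normal cone is uniformly continuous on each of finitely many pieces. A compact connected set has a description satisfying the Constant Rank of the Subspace Component (CRSC) condition everywhere if and only if, in addition, the subspace component of its normal cone has a continuous basis. It then also has one satisfying the Mangasarian-Fromovitz CQ. Both results have local versions for arbitrary closed sets. We also characterize the closed sets that can be described under Abadie's or Guignard's CQ. For semialgebraic sets the criteria become elementary and, except for the global CRSC criterion, we show that they are decidable. As applications, we exhibit a set that satisfies the Constant Positive Generator condition near a point but has no error bound there under any description, and we prove that every piecewise $C^1$ function is locally a difference of two finite maxima of $C^1$ functions.

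## 1 Introduction

We are concerned with problems of the form

$$
\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)=0,\ i=1,\dots,m,\qquad f_j(x)\le0,\ j=m+1,\dots,m+p, \tag{NOP}
$$

where all functions are of class $C^1$ on $\mathbb R^n$. We write $F$ for the feasible set and $\mathcal A(x)$ for the index set of the inequalities that are active at $x\in F$.

Two kinds of cones are attached to a feasible point. The tangent cone $\mathcal T(x)$ and its polar, the *normal cone*

$$
\mathcal N(x)=\{v\mid v'(y-x)\le o(\|y-x\|)\text{ for }y\in F\},
$$

depend only on the set $F$. The linearized cone $\mathcal F(x)$ depends on the constraints. Its polar is generated by the gradients of the active inequalities and, with both signs, those of the equalities. One always has $\mathcal F(x)^\circ\subset\mathcal N(x)$.

Guignard's CQ asks for equality in this inclusion, and it is equivalent to the necessity of the Karush-Kuhn-Tucker (KKT) conditions for all objectives [9]. Abadie's CQ asks for $\mathcal F(x)=\mathcal T(x)$. An *error bound* holds at $x$ if, near $x$, the distance to $F$ is at most a constant times the largest constraint violation. The Mangasarian-Fromovitz CQ (MFCQ) implies an error bound [15].

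Andreani, Haeser, Schuverdt and Silva [2] introduced two conditions that lie between MFCQ and Abadie's CQ. Let $\mathcal J_-(x)=\{j\in\mathcal A(x)\mid-\nabla f_j(x)\in\mathcal F(x)^\circ\}$. Their *constant rank of the subspace component* condition (CRSC) requires the gradients indexed by $\{1,\dots,m\}\cup\mathcal J_-(x)$ to have constant rank near $x$. They interpret it as saying that $\mathcal F(x)^\circ$ may tilt but may not change shape. Their weaker *constant positive generator* condition (CPG) suffices for the convergence of many algorithms, but it does not imply an error bound.

Their counterexample to the error bound contains the constraint $x_2^3\le0$, and it is repaired by writing $x_2\le0$ instead. Can every such failure be repaired? More generally, what does a CQ say about the feasible set itself? This is the problem that we study.

**Definition 1.1.** A *description* of a closed set $F\ne\emptyset$ is a finite system of $C^1$ constraints, as in (NOP), whose feasible set is $F$. A *local description at $\bar x\in F$* is such a system whose feasible set agrees with $F$ near $\bar x$.

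To state the answer we must compare cones. Let $\mathcal C$ be the set of closed convex cones in $\mathbb R^n$, and let $h(C,D)$ be the Hausdorff distance between the intersections of $C$ and $D$ with the closed unit ball. Then $(\mathcal C,h)$ is compact, and the projection $\Pi_Cu$ of a vector $u$ onto $C$ is continuous in $C$ [16, Chapter 4].

**Definition 1.2.** Let $F$ be closed and $S\subset F$.

1. $F$ is *subsmooth along $S$* if for every $\bar x\in S$ and $\epsilon>0$ there is $\delta>0$ such that
$$v'(y-x)\le\epsilon\|v\|\|y-x\|$$
for all $x\in S$ and $y\in F$ within $\delta$ of $\bar x$ and all $v\in\mathcal N(x)$. If $S=F$ we call $F$ *subsmooth* [3].
2. A map on $S$ is *piecewise uniformly continuous* if $S$ is a finite union of sets, of any shape, on each of which the map is uniformly continuous.
3. $F$ has *finite type on* a compact set $K\subset F$ if it is subsmooth along $K$ and $\mathcal N:K\to\mathcal C$ is piecewise uniformly continuous. It has *finite type at $\bar x$* if it has finite type on $F\cap B$ for some closed ball $B$ centered at $\bar x$.

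A compact set has finite type on itself exactly when it has finite type at each of its points. We then say simply that it has finite type.

Our main theorem states that *a compact set has a description with an error bound at every point if and only if it has finite type*. The definition mentions neither constraints nor polyhedra. Nevertheless, it forces every normal cone to be polyhedral, and it yields finitely many constraints that generate all of them with bounded multipliers.

For a compact connected set, CRSC and MFCQ require exactly one more property: the subspace component

$$\mathcal V(x)=\mathcal N(x)\cap-\mathcal N(x)$$

must have a basis that varies continuously over $F$. For Guignard's and Abadie's CQs, uniform continuity gives way to continuity on locally closed pieces, and polyhedrality must be assumed.

Much is known in the direction from constraints to geometry. Sets described under MFCQ are amenable in the sense of [16, Section 10F], and their geometry is studied in [12]. An error bound gives bounded multipliers [10] and subsmoothness; see [3, 22]. Under constant rank conditions, a given system can be rewritten locally so that MFCQ holds [13, 2, 11], and [1] extends this to conic constraints. All of these results start from a qualified description.

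The converse results known to us use infinitely many functions, or a nonsmooth one. Spingarn [19] characterized the maxima of compact families of $C^1$ functions. Bangert [4] characterized Federer's sets of positive reach [6] as regular sublevel sets of semiconvex functions. At a single point, each normal vector is the gradient of a smooth function that is maximized there [16, Theorem 6.11]. The question here is when finitely many smooth functions can serve all points at once. Our main tool is Whitney's extension theorem [21].

Section 2 shows how to turn fields of normal vectors into constraints. Section 3 proves the main theorem, gives a canonical test for finite type, and treats constraints with Lipschitz gradients. Section 4 deals with CRSC, MFCQ and the CQs of Abadie and Guignard. Section 5 contains the applications.

## 2 Normal fields

Replacing an equality by two inequalities does not affect the error bound or the cone $\mathcal F(x)$. Except in Theorem 4.1, we therefore work with inequalities only. We use three classical facts.

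* **Whitney's theorem** [21], [20, Chapter VI]. Let $P$ be compact, and let $\varphi:P\to\mathbb R$ and $a:P\to\mathbb R^n$ be continuous. If $\varphi(y)-\varphi(x)-a(x)'(y-x)=o(\|y-x\|)$ uniformly on $P$, then some $g\in C^1(\mathbb R^n)$ has $g=\varphi$ and $\nabla g=a$ on $P$. If $a$ is Lipschitz and the remainder is $O(\|y-x\|^2)$, then $\nabla g$ can be taken Lipschitz.
* **Regularized distance** [20, Chapter VI]. For a closed set $P$ there is a function $\rho$ bounded above and below by positive multiples of $\operatorname{dist}(\cdot,P)$. Outside $P$ it is smooth, and $\nabla\rho$ and $\rho\nabla^2\rho$ are bounded.
* **Ostrand's theorem** [14]. Every relatively open cover of a set $X\subset\mathbb R^n$ is refined by a locally finite cover by relatively closed sets that splits into $n+1$ families, each consisting of pairwise disjoint sets.

We start with a one-sided form of Whitney's theorem.

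**Lemma 2.1.** *Let $E$ be closed, $P\subset E$ compact and nonempty, and let $\varphi:E\to\mathbb R$ and $a:P\to\mathbb R^n$ be continuous. Suppose that for every $\epsilon>0$ there is $\delta>0$ such that*

$$
\varphi(y)\ge\varphi(x)+a(x)'(y-x)-\epsilon\|y-x\|\qquad(x\in P,\ y\in E,\ \|y-x\|<\delta). \tag{1}
$$

*Then there is $f\in C^1(\mathbb R^n)$ with $f=\varphi$ and $\nabla f=a$ on $P$, and $f<\varphi$ on $E\setminus P$.*

*Proof.* For $x,y\in P$ with $\|y-x\|<\delta$, exchanging $x$ and $y$ in (1) gives

$$\varphi(y)-\varphi(x)-a(x)'(y-x)\le(\|a(y)-a(x)\|+\epsilon)\|y-x\|.$$

Since $a$ is uniformly continuous, Whitney's theorem provides an extension $g$. For $y\in E$, expand $g$ at a nearest point of $P$ and use (1). This gives $g(y)-\varphi(y)\le o(\operatorname{dist}(y,P))$, uniformly in $y$.

Let $\rho$ be the regularized distance to $P$ and put

$$\omega(t)=\sup\Big(\{0\}\cup\Big\{\frac{g(y)-\varphi(y)}{\rho(y)}\ \Big|\ y\in E,\ 0<\rho(y)\le t\Big\}\Big).$$

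This function is finite and nondecreasing, and it tends to $0$ as $t\downarrow0$. Hence $\eta(t)=t+2\int_2^3\omega(st)\,ds$ is continuous and nondecreasing, with $\eta(0)=0$ and $\eta(t)>2\omega(2t)$ for $t>0$. Its primitive $\theta(t)=\int_0^t\eta$ satisfies

$$\theta(t)\ge\tfrac t2\,\eta(\tfrac t2)>t\,\omega(t)\qquad(t>0).$$

The function $\theta\circ\rho$ is $C^1$ and vanishes on $P$ together with its gradient. Take $f=g-\theta\circ\rho$. $\square$

**Definition 2.1.** A *normal field* on $P\subset F$ is a continuous map $a:P\to\mathbb R^n$ with the following property. For every $\bar x\in P$ and $\epsilon>0$ there is $\delta>0$ such that $a(x)'(y-x)\le\epsilon\|y-x\|$ for all $x\in P$ and $y\in F$ within $\delta$ of $\bar x$.

If $F$ is subsmooth along $S$, every continuous selection of $\mathcal N$ on a subset of $S$ is a normal field. Moreover, passing to the limit in Definition 1.2 shows that $\mathcal N$ has a *closed graph* on $S$: if $x^k\to x$ in $S$, $v^k\in\mathcal N(x^k)$ and $v^k\to v$, then $v\in\mathcal N(x)$.

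**Corollary 2.2.** *Let $a$ be a normal field on a nonempty set $P\subset F$.*

1. *If $P$ is compact, there is $f\in C^1(\mathbb R^n)$ with $f=0$ and $\nabla f=a$ on $P$, and $f<0$ on $F\setminus P$.*
2. *If $P$ is locally closed, there is $f\in C^1(\mathbb R^n)$ with $f\le0$ on $F$ and $f=0$ on $P$, such that $\nabla f(x)$ is a positive multiple of $a(x)$ for each $x\in P$.*

*Proof.* On a compact set, $\delta$ can be chosen independently of $\bar x$. So item 1 is Lemma 2.1 with $E=F$ and $\varphi=0$.

For item 2, cover $P$ by countably many open balls $B_i$ such that $P\cap\bar B_i$ is compact and nonempty. Let $f_i$ be given by item 1 for this set, and let $\chi_i\ge0$ be smooth and positive exactly on $B_i$. Choose $c_i>0$ so small that $f=\sum_ic_i\chi_if_i$ converges in the $C^1$ norm. Then $f\le0$ on $F$. On $P$ we have $f=0$ and $\nabla f=(\sum_ic_i\chi_i)a$. $\square$

The next two lemmas go from constraints to geometry and back. We say that a description has *multipliers bounded by $\kappa$ on $S\subset F$* if every $v\in\mathcal N(x)$, $x\in S$, can be written as

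$$
v=\sum_{j\in\mathcal A(x)}\mu_j\nabla f_j(x),\qquad\mu_j\ge0,\qquad\sum_j\mu_j\le\kappa\|v\|. \tag{2}
$$

Equivalently, for every objective, each $x\in S$ with $-\nabla f_0(x)\in\mathcal N(x)$ has KKT multipliers of total size at most $\kappa\|\nabla f_0(x)\|$.

**Lemma 2.3.** *If the multipliers are bounded by $\kappa$ on $S$, then $F$ is subsmooth along $S$. Moreover, for $x,z\in S$ with $\mathcal A(x)=\mathcal A(z)$,*

$$
h(\mathcal N(x),\mathcal N(z))\le\kappa\max_j\|\nabla f_j(x)-\nabla f_j(z)\|. \tag{3}
$$

*Proof.* For $y\in F$ and $j\in\mathcal A(x)$ we have $f_j(y)\le0=f_j(x)$. The mean value theorem and (2) give

$$
v'(y-x)\le\kappa\|v\|\|y-x\|\max_j\max_{\xi\in[x,y]}\|\nabla f_j(\xi)-\nabla f_j(x)\|, \tag{4}
$$

which proves the first assertion.

If $\|v\|\le1$, the vector $\sum_j\mu_j\nabla f_j(z)\in\mathcal N(z)$ is within the right-hand side of (3) of $v$. The projection of $v$ onto $\mathcal N(z)$ is at least as close to $v$, and it lies in the unit ball. Exchanging $x$ and $z$ proves (3). $\square$

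**Lemma 2.4.** *Let $K\subset F$ be compact, and let $f_1,\dots,f_q$ be $C^1$ functions that are nonpositive on $K$. Suppose there is $c>0$ such that, for each $x\in K$ and each unit vector $v\in\mathcal N(x)$, some $j$ satisfies $f_j(x)=0$ and $\nabla f_j(x)'v\ge c$.*

1. *If $K$ is a neighborhood of $\bar x$ in $F$, the constraints $f_j\le0$ form a local description with an error bound at $\bar x$.*
2. *If $K=F$, adding one smooth constraint that is inactive on $F$ gives a description with an error bound at every point.*

*Proof.* Let $y\notin F$ have a nearest point $x$ in $F$ that belongs to $K$. Then $y-x\in\mathcal N(x)$, so some $j$ has $f_j(x)=0$ and $\nabla f_j(x)'(y-x)\ge c\|y-x\|$. The gradients are uniformly continuous near $K$. Hence there is $\delta>0$, independent of $y$, such that

$$\max_jf_j(y)\ge\tfrac c2\operatorname{dist}(y,F)\qquad\text{if }\operatorname{dist}(y,F)\le\delta.$$

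This proves item 1. For item 2, add a smooth constraint function that equals $-1$ near $F$ and equals $1$ wherever $\operatorname{dist}(y,F)\ge\delta$. $\square$

## 3 Error bounds and finite type

Fix a finite set $\mathcal U$ of unit vectors such that every unit vector is within $1/4$ of one of them, and define

$$\Phi(x)=\big(\Pi_{\mathcal N(x)}u\big)_{u\in\mathcal U}.$$

Since $\mathcal C$ is compact, $\Phi$ is piecewise uniformly continuous whenever $\mathcal N$ is. The construction of constraints uses only $\Phi$.

**Lemma 3.1.** *Suppose that $F$ is subsmooth along a compact set $K$ and that $\Phi$ is piecewise uniformly continuous on $K$. Then there are finitely many normal fields $a_j$, on compact sets $P_j\subset K$, such that for each $x\in K$ and each unit vector $v\in\mathcal N(x)$ some $j$ satisfies*

$$
x\in P_j,\qquad\|a_j(x)-v\|\le\tfrac14. \tag{5}
$$

*In particular, there are functions that satisfy the hypotheses of Lemma 2.4.*

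*Proof.* Let $S$ be one of the pieces and let $u\in\mathcal U$. The map $x\mapsto\Pi_{\mathcal N(x)}u$ extends continuously from $S$ to $\bar S$. By the closed graph property, the extension is a selection of $\mathcal N$, so it is a normal field. Let the $a_j$ be all the fields obtained in this way.

Given $x$ and $v$, choose a piece containing $x$ and $u\in\mathcal U$ with $\|u-v\|\le1/4$. Since $\Pi_{\mathcal N(x)}$ is nonexpansive and fixes $v$, (5) holds. It implies $a_j(x)'v\ge3/4$, and Corollary 2.2(1) provides the functions. $\square$

**Theorem 3.2.** *For a nonempty compact set $F$ the following are equivalent.*

1. *$F$ has a description with an error bound at every point.*
2. *$F$ has a description with bounded multipliers on $F$.*
3. *$F$ has finite type.*

*A closed set has a local description with an error bound at $\bar x$ if and only if it has finite type at $\bar x$.*

*Proof.* $1\Rightarrow2$. This is the usual argument; see [10]. By compactness, the error bound holds near $F$ with a single constant $\alpha$. Let $x\in F$, $v\in\mathcal N(x)$ and $d\in\mathbb R^n$, and let $z_t$ be a point of $F$ nearest to $x+td$. Then $\|z_t-x\|\le2t\|d\|$, so, as $t\downarrow0$,

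$$
t\,v'd=v'(x+td-z_t)+v'(z_t-x)\le\alpha\|v\|\max_j\max\{0,f_j(x+td)\}+o(t).
$$

Dividing by $t$ and passing to the limit, we get

$$v'd\le\alpha\|v\|\max\{0;\ \nabla f_j(x)'d,\ j\in\mathcal A(x)\}\qquad\text{for all }d.$$

Thus $v$ lies in $\alpha\|v\|$ times the convex hull of $0$ and the active gradients. This is (2) with $\kappa=\alpha$.

$2\Rightarrow3$. Partition $F$ according to the active set and apply Lemma 2.3.

$3\Rightarrow1$. Apply Lemmas 3.1 and 2.4 with $K=F$.

For the local statement, use the same three arguments with $K=F\cap B$, where $B$ is a sufficiently small closed ball centered at $\bar x$. $\square$

In particular, the normal cones of a set of finite type are polyhedral. Also, if a compact set has a local description with an error bound at each point, then it has a single description with an error bound everywhere.

The definition of finite type still asks us to find a partition. We now replace this search by a canonical test. The idea of iterating a local limit operation finitely many times comes from the work of Glaeser [8] and Fefferman [7] on Whitney's extension problem.

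**Definition 3.1.** A *limit cone* at $x\in F$ is a limit in $\mathcal C$ of cones $\mathcal N(x^k)$, with $x^k\in F$ and $x^k\to x$.

For a compact set $\Gamma\subset\mathbb R^n\times\mathcal C$ with fibers $\Gamma(x)$, define weights on $\Gamma$ by $w_0=1$ and

$$
w_{k+1}(x,C)=\inf_{\epsilon>0}\ \sup_{\|z-x\|<\epsilon}\ \sum_{D\in\Gamma(z),\ h(D,C)<\epsilon}w_k(z,D).
$$

Put $W_k(x)=\sum_{C\in\Gamma(x)}w_k(x,C)$.

The weights are positive integers or $\infty$. They do not increase when $\Gamma$ is replaced by a compact subset. We call $\Gamma$ a *graph* if each fiber has at most one point. A compact graph is the graph of a continuous map on a compact set.

When $F$ is compact and $\Gamma$ is the closure of the graph of $\mathcal N$, the number $W_0(x)$ counts the limit cones at $x$. Each further step also counts the cones that merge as $x$ is approached.

**Theorem 3.3.** *Let $K\subset F$ be compact and let $\Gamma$ be the closure of $\{(x,\mathcal N(x))\mid x\in K\}$. Then $\mathcal N$ is piecewise uniformly continuous on $K$ if and only if there is an integer $r\ge1$ such that $W_r(x)\le r$ for all $x$.*

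*Proof.* Piecewise uniform continuity means exactly that $\Gamma$ is a finite union of compact graphs.

Suppose that it is a union of $r$ of them, and let $\nu(x,C)$ be the number of these graphs that contain $(x,C)$. Only those graphs come near $(x,C)$, and each has at most one point in any fiber. By induction, $w_k\le\nu$ for all $k$. Hence $W_r\le r$.

For the converse we show, by induction on $r$, that every compact $\Gamma$ with $W_r\le r$ is a union of $N_r$ compact graphs, some possibly empty. Here $N_1=1$ and $N_r=(n+1)rN_{r-1}$. If $r=1$, then $\Gamma$ itself is a graph.

Let $r>1$. Let $G$ be the set of centers of closed balls over which $\Gamma$ is a union of $rN_{r-1}$ compact graphs. This set is open, and it contains every $x$ with an empty fiber.

We claim that $G$ also contains every $x$ whose fiber has at least two points. Such a fiber has at most $r$ points $C$, and each has $w_r(x,C)\le r-1$. Choose $\epsilon$ so small that the open $\epsilon$-balls around these points are disjoint and the infima defining the numbers $w_r(x,C)$ are attained at $\epsilon$. By compactness, there is a closed ball centered at $x$, of radius less than $\epsilon$, over which $\Gamma$ lies in the union of these $\epsilon$-balls. Over this ball, $\Gamma$ splits into at most $r$ compact sets, each with $W_{r-1}\le r-1$. The induction hypothesis proves the claim.

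Thus every fiber outside $G$ is a single point. Apply Ostrand's theorem to the cover of $G$ by the interiors of the balls in its definition. Over each member of the refinement, $\Gamma$ is a union of $rN_{r-1}$ graphs that are closed in $G\times\mathcal C$.

Fix one of the $n+1$ families and an index $\ell\le rN_{r-1}$. Take the union of the $\ell$-th graphs over the members of that family, and add the part of $\Gamma$ over $\mathbb R^n\setminus G$. The result is a graph, because the members are disjoint. It is closed, because the family is locally finite in $G$ and $\Gamma$ is closed. These $N_r$ compact graphs cover $\Gamma$. $\square$

Algorithms are often analyzed for constraints with Lipschitz gradients. The corresponding sets can also be identified.

**Theorem 3.4.** *A nonempty compact set $F$ has a description with locally Lipschitz gradients and an error bound at every point if and only if both of the following hold.*

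1. *$F$ has positive reach [6], that is, there is $\gamma$ with $v'(y-x)\le\gamma\|v\|\|y-x\|^2$ for all $x,y\in F$ and $v\in\mathcal N(x)$.*
2. *$F$ is a finite union of sets on each of which $\mathcal N$ is Lipschitz continuous.*

*Proof.* Necessity follows from Theorem 3.2, (3) and (4).

For sufficiency, let $S$ be one of the pieces. Extend $\mathcal N|_S$ to a Lipschitz map $C$ on $\bar S$. Then $C(x)\subset\mathcal N(x)$ by the closed graph property. For a unit vector $u$, put

$$P=\{x\in\bar S\mid\operatorname{dist}(u,C(x))\le\tfrac18\},\qquad D(x)=\{b\in C(x)\mid\|b-u\|\le\tfrac14\},$$

and discard $u$ if $P$ is empty.

The map $D$ is Lipschitz on $P$ for the Hausdorff distance. Indeed, let $x,z\in P$, $t=h(C(x),C(z))$ and $b\in D(x)$. Choose $b_1\in C(z)$ with $\|b_1-b\|\le2t$, and $b_0\in C(z)$ with $\|b_0-u\|\le1/8$. For $s=\min\{1,16t\}$, the point $(1-s)b_1+sb_0$ lies in $D(z)$, at distance $O(t)$ from $b$.

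The Steiner point is a Lipschitz selection on nonempty compact convex sets [17]. Applied to $D$, it gives a Lipschitz map $a$ on $P$ with $a(x)\in D(x)$.

Condition 1, used at both $x$ and $y$, and the Lipschitz continuity of $a$ give $|a(x)'(y-x)|=O(\|y-x\|^2)$ on $P$. So there is $g$ with Lipschitz gradient such that $g=0$ and $\nabla g=a$ on $P$. Expanding $g$ at a nearest point of $P$ and using condition 1 again, we get $g\le O(\operatorname{dist}(\cdot,P)^2)$ on $F$. Let $\rho$ be the regularized distance to $P$. For large $M$, the function $f=g-M\rho^2$ is nonpositive on $F$, has a Lipschitz gradient, and satisfies $f=0$ and $\nabla f=a$ on $P$.

Carry this out for every piece and for every $u$ in a finite $1/8$-net of the unit sphere. If $x\in S$ and $v\in\mathcal N(x)$ is a unit vector within $1/8$ of $u$, then $x\in P$ and $a(x)'v\ge5/8$. Lemma 2.4 completes the proof. $\square$

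## 4 Other constraint qualifications

We first consider CRSC. We use the following results of [2, Corollaries 2.4 and 2.5, Theorems 4.1 and 4.5, Lemmas 5.2 and 5.3]. Suppose that CRSC holds at $\bar x$, and put $L=\{1,\dots,m\}\cup\mathcal J_-(\bar x)$.

* Abadie's CQ holds at $\bar x$, and the gradients indexed by $L$ span $\mathcal V(\bar x)$.
* If $I\subset L$ indexes a basis of this space, the system
$$f_i=0\ \ (i\in I),\qquad f_j\le0\ \ (j\in\mathcal A(\bar x)\setminus\mathcal J_-(\bar x)) \tag{6}$$
satisfies MFCQ at $\bar x$.
* For feasible $y$ near $\bar x$, we have $f_\ell(y)=0$ for all $\ell\in L$, and $\mathcal J_-(y)=\mathcal J_-(\bar x)$. In particular, CRSC holds at $y$.

**Theorem 4.1.** *For a nonempty compact connected set $F$ the following are equivalent.*

1. *$F$ has a description that satisfies MFCQ at every point.*
2. *$F$ has a description that satisfies CRSC at every point.*
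3. *$F$ has finite type, and there are continuous maps $e_1,\dots,e_k:F\to\mathbb R^n$, $k\ge0$, whose values at each $x$ form a basis of $\mathcal V(x)$.*

*A closed set has a local description satisfying MFCQ, or equivalently one satisfying CRSC, at $\bar x$ if and only if it has finite type at $\bar x$ and $\dim\mathcal V(x)$ is constant for $x\in F$ near $\bar x$.*

*Proof.* $1\Rightarrow2$. MFCQ implies CRSC.

$2\Rightarrow3$. Fix $\bar x$, and let $L$ and $I$ be as above. By the constant rank theorem, for each $\ell\in L$ there is a $C^1$ function $g_\ell$ with $g_\ell(0)=0$ and $f_\ell=g_\ell(f_I)$ near $\bar x$. Hence (6) is a local description at $\bar x$. It has an error bound because it satisfies MFCQ. By Theorem 3.2, $F$ has finite type at $\bar x$.

At a feasible $y$ near $\bar x$ we have $f_I(y)=0$, so

$$\nabla f_\ell(y)=\sum_{i\in I}\partial_ig_\ell(0)\nabla f_i(y),\qquad\ell\in L.$$

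The coefficients do not depend on $y$. Therefore the same subsets of $L$ index bases of $\mathcal V(y)$ and of $\mathcal V(\bar x)$. Since $F$ is connected, a single set $I$ works at all points, and its gradients are the required maps.

$3\Rightarrow1$. Put $K=F$ and make the $e_i$ orthonormal. Each $e_i$ is a normal field on $K$. Corollary 2.2 gives functions $c_i$ with $c_i=0$ and $\nabla c_i=e_i$ on $K$. These will be the equality constraints.

Let $a_j$ be the fields of Lemma 3.1, and let $b_j(x)$ be the projection of $a_j(x)$ onto $\mathcal V(x)^\perp$. Then $b_j$ is continuous and $b_j(x)\in\mathcal N(x)$. Restrict $b_j$ to the compact set

$$Q_j=\{x\in P_j\mid\|b_j(x)\|\ge\tfrac14\},$$

discarding $j$ if this set is empty. Corollary 2.2 gives $g_j$ with $g_j=0$ and $\nabla g_j=b_j$ on $Q_j$, and $g_j<0$ on $F\setminus Q_j$. These will be the inequality constraints.

Let $x\in K$, let $v\in\mathcal N(x)$ be a unit vector, and let $\tilde v$ be its projection onto $\mathcal V(x)^\perp$.

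* If $\|\tilde v\|\ge1/2$, take $j$ as in (5). Then $\|b_j(x)-\tilde v\|\le1/4$. So $x\in Q_j$ and $b_j(x)'v=b_j(x)'\tilde v\ge1/8$.
* Otherwise, $|e_i(x)'v|\ge1/(2\sqrt n)$ for some $i$.

Lemma 2.4 thus applies to the functions $\pm c_i$ and $g_j$, and we obtain a description of $F$.

To check MFCQ, suppose that $\sum_i\lambda_ie_i(x)+\sum_j\mu_jb_j(x)=0$, where $\mu_j\ge0$ and $j$ ranges over the active indexes. The two sums are orthogonal, so both vanish, and $\lambda=0$. If some $\mu_j>0$, then $-b_j(x)\in\mathcal N(x)$. This puts the nonzero vector $b_j(x)$ in $\mathcal V(x)\cap\mathcal V(x)^\perp$, which is impossible.

For the local statement, necessity is contained in the proof of $2\Rightarrow3$. For sufficiency, the closed graph property and the constant dimension make $\mathcal V$ continuous near $\bar x$, so it has a continuous basis there. Repeat the proof of $3\Rightarrow1$ with $K=F\cap B$ for a small ball $B$. $\square$

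The same sets are therefore obtained from every CQ between MFCQ and CRSC, including the conditions CPLD and RCPLD discussed in [2].

A compact convex set is subsmooth and connected, and its subspace $\mathcal V(x)$ does not depend on $x$. For such a set, a description with an error bound exists if and only if one satisfying MFCQ exists, and this happens exactly when $\mathcal N$ is piecewise uniformly continuous. The constraint functions need not be convex.

We turn to the two weakest conditions. Here the gradients may fade to zero at the edge of a piece, so no uniformity is needed.

**Lemma 4.2.** *Suppose there are finitely many normal fields on locally closed subsets of $F$ such that, at each $x\in F$, the fields defined at $x$ generate $\mathcal N(x)$. Then $F$ has a description that satisfies Guignard's CQ everywhere. It also satisfies Abadie's CQ wherever $\mathcal T(x)$ is convex.*

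*Proof.* Use one constraint from Corollary 2.2(2) for each field. Add the constraint $f\le0$, where $f\ge0$ is smooth and vanishes exactly on $F$. The feasible set is $F$, and $\mathcal F(x)^\circ\supset\mathcal N(x)$ by construction. The opposite inclusion always holds. If $\mathcal T(x)$ is convex, then $\mathcal T(x)=\mathcal N(x)^\circ=\mathcal F(x)$. $\square$

**Theorem 4.3.** *A nonempty closed set $F$ has a description that satisfies Guignard's CQ at every point if and only if both of the following hold.*

1. *There is $q$ such that every $\mathcal N(x)$ is generated by at most $q$ vectors.*
2. *$F$ is a finite union of locally closed sets, along each of which $F$ is subsmooth and on each of which $\mathcal N$ is continuous.*

*It has a description that satisfies Abadie's CQ at every point if and only if, in addition, every $\mathcal T(x)$ is convex.*

*Proof.* Suppose that Guignard's CQ holds everywhere. Condition 1 is clear. Partition $F$ according to $\mathcal A(x)$ and to the family of subsets of $\mathcal A(x)$ that have linearly independent gradients. The pieces are locally closed.

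Let $x$ and $\bar x$ lie in the same piece. By Carathéodory's lemma, each $v\in\mathcal N(x)$ is a nonnegative combination of linearly independent active gradients. The same indexes give independent gradients at $\bar x$. Hence the multipliers are bounded on a neighborhood of $\bar x$ in the piece, and Lemma 2.3 gives condition 2. Abadie's CQ implies Guignard's CQ and the convexity of $\mathcal T(x)$.

Conversely, assume conditions 1 and 2. On each piece $\dim\mathcal V$ is upper semicontinuous, so its level sets are locally closed. After refining the partition, we may assume that it is constant on each piece. Then $\mathcal V$ is continuous on each piece, and so is the pointed cone

$$\mathcal P(x)=\mathcal N(x)\cap\mathcal V(x)^\perp=\Pi_{\mathcal V(x)^\perp}\mathcal N(x).$$

Indeed, the first formula gives outer semicontinuity and the second gives inner semicontinuity.

Let $x^k\to\bar x$ within a piece, and let $e$ be a unit vector on an extreme ray of $\mathcal P(\bar x)$. Then $e$ is a limit of nonnegative combinations of at most $q$ unit extreme vectors of $\mathcal P(x^k)$. The coefficients are bounded, since otherwise a normalized limit would contradict the pointedness of $\mathcal P(\bar x)$. Along any subsequence on which the vectors and coefficients converge, extremality forces one of the vectors to tend to $e$. So the distance from $e$ to the unit extreme vectors of $\mathcal P(x^k)$ tends to zero.

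It follows that the number of extreme rays is lower semicontinuous. Refine once more so that it is constant on each piece. The preceding paragraph then shows that the unit extreme vectors can be labeled continuously near each point of a piece. Add both signs of a continuous local basis of $\mathcal V$, and zero fields if necessary. This gives $q+2n$ continuous fields that generate $\mathcal N$ near that point.

By Ostrand's theorem, each piece is a union of $n+1$ relatively closed sets, each of which carries $q+2n$ continuous generating fields. They are normal fields by condition 2. Lemma 4.2 finishes the proof. $\square$

## 5 Applications

### 5.1 Semialgebraic sets

For semialgebraic sets the partitions come for free. We use standard facts from [5]: quantifier elimination, cell decomposition, triangulation, semialgebraic choice, and the uniform bound on the size of finite fibers. The constraints that we obtain are $C^1$; we do not claim that they are semialgebraic.

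**Theorem 5.1.** *Let $F$ be a nonempty closed semialgebraic set.*

1. *$F$ has a description satisfying Guignard's CQ everywhere if and only if every $\mathcal N(x)$ is polyhedral.*
2. *$F$ has a description satisfying Abadie's CQ everywhere if and only if every $\mathcal T(x)$ is a convex polyhedral cone.*
3. *$F$ has finite type at $\bar x$ if and only if, for some closed ball $B$ centered at $\bar x$, it is subsmooth along $F\cap B$ and has finitely many limit cones at each point of $F\cap B$.*

*In particular, if $F$ is compact, it has a description with an error bound everywhere if and only if it is subsmooth and has finitely many limit cones at each point.*

*Proof.* Necessity is clear in items 1 and 2. In item 3 it follows, after shrinking the ball, because each piece contributes at most one limit cone at a point.

Suppose that every $\mathcal N(x)$ is polyhedral. The unit extreme vectors of $\mathcal N(x)\cap\mathcal V(x)^\perp$ form a semialgebraic family of finite sets, so their number is bounded. Semialgebraic choice gives finitely many semialgebraic maps on $F$ whose values generate $\mathcal N(x)$ at each $x$. Let $a$ be one of them. By Lemma 4.2, it suffices to show that each semialgebraic $S\subset F$ is a finite union of locally closed sets on which $a$ is a normal field.

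We use induction on $\dim S$. We may assume that $S$ is a cell on which $a$ is continuous. For $\epsilon>0$, the sets

$$Z_{\epsilon,k}=\{x\in S\mid a(x)'(y-x)\le\epsilon\|y-x\|\text{ for all }y\in F\text{ with }\|y-x\|<1/k\},\qquad k\in\mathbb N,$$

are closed in $S$ and cover $S$. By Baire's theorem, the union of their relative interiors is open and dense in $S$. Intersect these unions over $\epsilon=1,\frac12,\frac13,\dots$. By Baire's theorem again, the condition of Definition 2.1 holds at a dense set of points $\bar x\in S$.

The points where that condition fails form a semialgebraic set with empty interior in $S$. Its closure in $S$ therefore has smaller dimension than $S$. Off this closure, $a$ is a normal field on a locally closed set, and the induction hypothesis covers the rest. This proves items 1 and 2.

For item 3, put $K=F\cap B$. The map $\Phi$ is semialgebraic and bounded, and it has finitely many cluster values at each point of $K$. Triangulate $K$ so that $\Phi$ is continuous on the image $\sigma$ of each open simplex.

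Each $x\in\bar\sigma$ has a nested basis of neighborhoods in $\bar\sigma$ whose intersections with $\sigma$ are connected. The cluster set of $\Phi|_\sigma$ at $x$ is then a decreasing intersection of compact connected sets, so it is connected. Being finite, it is a single point. Thus $\Phi|_\sigma$ extends continuously to $\bar\sigma$, and $\Phi$ is piecewise uniformly continuous on $K$.

Lemmas 3.1 and 2.4 give a local description with an error bound at $\bar x$. By Theorem 3.2, $F$ has finite type at $\bar x$. The last assertion follows from the same theorem. $\square$

The existence of a description is a statement about unknown functions. It has now become a statement about finitely many real variables.

**Corollary 5.2.** *Given a closed semialgebraic set and a point $\bar x$ in it, both with rational data, one can decide whether the set has*

* *a description satisfying Guignard's CQ, or Abadie's CQ, everywhere;*
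* *a local description with an error bound, with CRSC, or with MFCQ, at $\bar x$;*
* *a description with an error bound everywhere, provided the set is compact.*

*Proof.* A semialgebraic set is finite exactly when all its points are isolated, which is a first-order condition. This expresses polyhedrality, through the unit extreme vectors of $\mathcal N(x)\cap\mathcal V(x)^\perp$. The proof of Theorem 5.1(3) shows that limit cones may be replaced by cluster values of $\Phi$, and $\mathcal U$ can be chosen with rational coordinates. Subsmoothness, convexity and the constancy of $\dim\mathcal V$ are first-order conditions as well. Apply Theorems 3.2, 4.1 and 5.1 and the Tarski-Seidenberg decision procedure. $\square$

### 5.2 Removable and intrinsic failures

The following examples show that the classes we have characterized are distinct.

**Example 5.1.** The cone $\{x_3\ge\sqrt{x_1^2+x_2^2}\}$ has no description satisfying Guignard's CQ at the origin. The complementarity set $\{x\in\mathbb R^2_+\mid x_1x_2=0\}$ has a description satisfying Guignard's CQ everywhere, but none satisfying Abadie's CQ.

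**Example 5.2.** The convex set $\{x_3\ge\sqrt{x_1^2+x_2^4}\}$ has tangent cone $\{d_3\ge|d_1|\}$ at the origin, and its boundary is smooth elsewhere. By Theorem 5.1, it has a description satisfying Abadie's CQ everywhere. Approaching the origin along the boundary with $x_1=tx_2^2$ gives the limit ray generated by $(t/\sqrt{1+t^2},0,-1)$, for every real $t$. Hence no description has an error bound at the origin.

**Example 5.3.** The feasible set in the counterexample of [2, Section 5.1] is $\{x_1^3\le x_2\le0\}$. The constraints $x_1^3-x_2\le0$, $x_2\le0$, $x_1\le0$ describe it with an error bound, so that failure is removable. However, $\dim\mathcal V$ is $1$ at the origin and $0$ elsewhere, so no description satisfies CRSC there.

The global condition in Theorem 4.1 is not redundant either. A compact smooth Möbius band in $\mathbb R^3$ has local descriptions satisfying MFCQ, but its normal line has no continuous basis.

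The failure of the error bound under CPG can also be a property of the set.

**Example 5.4.** Let $F\subset\mathbb R^3$ be given by

$$
x_1\le0,\qquad-x_2\le0,\qquad-x_3\le0,\qquad x_1^3+x_2+x_3\le0,\qquad x_1^7+x_2^2+x_3^2\le0.
$$

At the origin $\mathcal J_-=\{2,3,4,5\}$. The gradient of the first constraint, together with both signs of the gradients of the second and third, generates the half-space $\{v\mid v_1\ge0\}$. This half-space contains all five gradients at every point of $\mathbb R^3$. This is the inclusion required in [2, Definition 3.1], so CPG holds at the origin.

At feasible points with $-1/2<x_1<0$, the first and fourth constraints are inactive. The direction $(-M,1,1)$, with $M$ large, shows that MFCQ holds there. Thus CPG holds at all feasible points near the origin.

Now consider the boundary points with $(x_2,x_3)=|x_1|^{7/2}(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$. Their normal cones are the rays generated by $(7x_1^6,2x_2,2x_3)$. As $x_1\uparrow0$, these converge to the ray generated by $(0,\cos\theta,\sin\theta)$. There are infinitely many limit cones, so *no description of $F$ has an error bound at the origin*.

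**Example 5.5.** Theorem 5.1 fails for general closed sets. Let $t_k$ enumerate the rationals in $[0,1]$, and let $F$ be the epigraph of $\sum_k2^{-k}|t-t_k|$. This convex set has polyhedral tangent cones and at most four limit cones at each point. If finitely many locally closed sets cover $F$, one of them contains a boundary arc lying over a subinterval of $[0,1]$. The map $\mathcal N$ is discontinuous on that arc. By Theorem 4.3, no description satisfies Guignard's CQ everywhere.

### 5.3 Piecewise smooth functions

The same construction applies to functions. A continuous function $\varphi$ on an open set is *piecewise $C^1$* if, locally, its value at each point equals that of one of finitely many $C^1$ functions $\varphi_1,\dots,\varphi_q$. Such a function is locally Lipschitz and directionally differentiable. Moreover, $\varphi'(x;u)=\nabla\varphi_i(x)'u$ for some $i$, depending on $x$ and $u$, with $\varphi_i(x)=\varphi(x)$ [18, Chapter 4].

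**Theorem 5.3.** *Let $\varphi$ be piecewise $C^1$ near $\bar x$. Then $\varphi$ is a maximum of finitely many $C^1$ functions near $\bar x$ if and only if*

$$
\varphi'(x;u)+\varphi'(x;-u)\ge0\qquad\text{for all }x\text{ near }\bar x\text{ and all }u. \tag{7}
$$

*In all cases, $\varphi$ is a difference of two such maxima near $\bar x$.*

*Proof.* A finite maximum of $C^1$ functions has convex directional derivatives, so it satisfies (7).

Conversely, let $B$ be a small closed ball centered at $\bar x$. Let $O_i$ be the interior of $\{x\in B\mid\varphi(x)=\varphi_i(x)\}$. The union of the $O_i$ is dense in $B$, so their closures $P_i$ cover $B$. Given $\epsilon>0$, choose $\delta$ such that every $\nabla\varphi_l$ varies by at most $\epsilon$ between points of $B$ at distance less than $\delta$.

Let $x\in O_i$ and $y=x+su\in B$, with $\|u\|=1$ and $0<s<\delta$. Put $\psi(t)=\varphi(x+tu)$. On $[0,s]$ the one-sided derivatives of $\psi$ lie in a union $J$ of $q$ intervals of length $2\epsilon$. By (7), $\psi'_-\le\psi'_+$.

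Suppose that $\psi'_+(t)<c<\psi'_+(0)$ for some $t\in(0,s)$. Then $\psi(\tau)-c\tau$ attains its maximum over $[0,t]$ at an interior point $\tau$. There,

$$\psi'_+(\tau)\le c\le\psi'_-(\tau)\le\psi'_+(\tau),$$

so $c\in J$. Since $J$ has measure at most $2q\epsilon$, we conclude that $\psi'_+(t)\ge\psi'_+(0)-2q\epsilon$ on $(0,s)$. Integration gives

$$\varphi(y)\ge\varphi(x)+\nabla\varphi_i(x)'(y-x)-2q\epsilon\|y-x\|.$$

By continuity, this also holds for $x\in P_i$. For each nonempty $P_i$, Lemma 2.1 with $E=B$ gives a $C^1$ function $f_i\le\varphi$ on $B$, with equality on $P_i$. Hence $\varphi=\max_if_i$ on $B$.

For the last assertion, put $\chi=\sum_{i<j}|\varphi_i-\varphi_j|$, which is a finite maximum of $C^1$ functions. Given $x$ and $u$, there are $i,j$ with $\varphi_i(x)=\varphi_j(x)$ such that

$$\varphi'(x;u)+\varphi'(x;-u)=(\nabla\varphi_i(x)-\nabla\varphi_j(x))'u.$$

If $i=j$, this is zero. Otherwise, the term $|\varphi_i-\varphi_j|$ contributes twice its absolute value to $\chi'(x;u)+\chi'(x;-u)$. Every other term of $\chi$ contributes a nonnegative amount. So the piecewise $C^1$ function $\varphi+\chi$ satisfies (7), and $\varphi=(\varphi+\chi)-\chi$ is the required representation. $\square$

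## 6 Conclusion

We have determined which sets can be described by finitely many $C^1$ constraints under five conditions. For the error bound, the answer is finite type, both locally and for compact sets. For CRSC and MFCQ, the subspace component must also have constant dimension locally and, on a compact connected set, a continuous basis. For the CQs of Abadie and Guignard, the answer is given for all closed sets, and in the semialgebraic case it reduces to polyhedrality.

These results separate the failures that a modeler can remove by rewriting the constraints, in the same variables, from those that belong to the set. They also give a converse to the observation in [2] that, under CRSC, the polar of the linearized cone only tilts. Locally, a subsmooth set whose normal cone tilts uniformly on finitely many pieces, with a subspace component of constant dimension, always has a description satisfying CRSC.

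We have not characterized the sets that can be described under CPG. Example 5.4 shows that they need not have finite type. The same question remains for quasinormality and pseudonormality, and for twice continuously differentiable constraints, where second-order information about the boundary must enter the criterion.
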